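# Resolution Limit of Min-Modularity in Simultaneous Clustering of Networks with Planted Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

The JointCluster method of Narayanan, Vetta, Schadt and Zhu scores a cluster by its smallest modularity across several networks. We ask how large a module must be for this min-modularity score to keep it apart from the others. We answer the question asymptotically for a fixed number $p\ge2$ of random networks that share $k$ equal-sized planted modules, with $m$ expected edges each and superlogarithmic degrees. The modules are taken large enough, with $\gg\sqrt{m\log k}$ edges, that modularity on any one network recovers almost all of them.

For independent, identically distributed networks, the resolution limit of min-modularity is $m^{2/3}$ edges per module, against the classical $\sqrt m$. Below this limit the optimum merges unrelated modules in groups of one fixed size, which we determine away from finitely many transition scales. If module densities differ between networks by small Gaussian fluctuations of suitable size, the optimum puts almost every module in a group of exactly $p$, however large the modules are. These mergers occur even when no edge joins two modules. For identically distributed networks, replacing the minimum by a harmonic mean restores recovery. The proofs rest on a new theorem about partitioning random vectors into small groups with nearly zero sums.

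## Author Summary

A set of genes is more credible as a module when several datasets support it, so it is natural to score the set by its weakest support. We show that this rule has a side effect. Two unrelated modules that are weak in different datasets score better together than apart. In random network models with many modules, we calculate how many modules are combined for this reason, and find that the number grows as datasets are added. We also give two changes to the score and conditions under which they remove the effect.

## Introduction

Modularity [1] is a standard measure of the quality of a clustering, and its behaviour on one network is well studied. Fortunato and Barthélemy [2] showed that in a network with $m$ edges it can merge modules that have fewer than about $\sqrt m$ edges (see also [3]). Such mergers need a connecting edge, since some optimal clustering always has connected clusters [4]. Conditions for recovering a fixed number of planted modules are also known [5].

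For several networks, Vaiana and Muldoon [6] found a resolution limit caused by the coupling between layers, and Evmenova and Chunaev [7] compared averaging the networks with averaging their modularities. The objectives in those studies are built by adding contributions from the layers.

Narayanan, Vetta, Schadt and Zhu [8] made a different choice. Their method JointCluster builds a clustering tree and parses it, in the manner of [9], to maximize the sum over clusters of the *minimum* modularity across networks. Each network can then veto each cluster. The guarantees in [8] concern the conductance of the recursive cuts. To our knowledge, the clusterings that the score itself prefers have not been analysed.

We determine them in a version of the simulation benchmark of [8] with a growing number of modules. The score has its own resolution limit, which is polynomially larger than the classical one and needs no edges between modules. Below that limit, the optimum is governed by a number partitioning problem. Earlier work finds how well random vectors can be balanced between two large sets [10,11]. Here we must balance linearly many small sets at once, and every vector must be used. We do so by combining a hypergraph matching theorem [12], the Steinitz lemma [13] and Karmarkar–Karp differencing [11,14], within an absorption argument in the spirit of [15].

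## Results

### Min-modularity rewards merging modules whose strengths cancel

Take two networks with the same 20 connected components. Ten components have 110 edges in the first network and 90 in the second, and the other ten have the reverse. The clustering into components has min-modularity $0.8595$. Pairing components of opposite types raises it to $0.9$, although no edge joins them.

The same effect arises from random fluctuations. We plant $k$ modules in each of $p$ networks, with $h=m/k$ expected edges per module. Let $\sigma$ be the relative fluctuation of a module's edge count from one network to another. In Model I the networks are independent samples from one distribution, so $\sigma$ has order $h^{-1/2}$. In Model II the modules are large and $\sigma$ measures real differences in their densities. Methods gives the full assumptions, which are in force throughout. In both models the outcome is controlled by
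$$\lambda=\sigma k .$$

### The resolution limit is $m^{2/3}$ edges

If $\lambda\to0$, the best clustering recovers almost all modules. If $\lambda\to\infty$, it merges almost every module with another (Theorem 1). In Model I, $\lambda$ has order $(m^{2/3}/h)^{3/2}$, so the transition is at $h\asymp m^{2/3}$.

Ordinary modularity succeeds on both sides of this transition (Theorem 3). For $\sqrt{m\log m}\ll h\ll m^{2/3}$, one network therefore gives the right answer, while min-modularity on two equally good networks does not.

### The number of modules per cluster depends on the number of networks

Theorem 1 also gives the size of the mergers (Table 1).

**Table 1. Number of modules in almost every optimal cluster, weighting clusters by size.** The quantity inside a ceiling is assumed not to be an integer.

| Setting | Range | Modules per cluster |
|---|---|---|
| Model I, $h\asymp m^\gamma$ | $2/3<\gamma<1$ | $1$ |
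| Model I, $h\asymp m^\gamma$ | $1/2<\gamma<2/3$ | $1+\left\lceil (p-1)\frac{2-3\gamma}{2-2\gamma}\right\rceil$ |
| Model II, $\sigma=k^{-\beta}$ | $\beta>1$ | $1$ |
| Model II, $\sigma=k^{-\beta}$ | $0<\beta<1$ | $1+\lceil (p-1)(1-\beta)\rceil$ |

In particular, when $0<\beta<1/(p-1)$, two networks produce pairs, three produce triples, and $p$ networks produce groups of exactly $p$.

The reason is as follows. Each module has a vector in $\mathbb R^{p-1}$ that records how its strength differs between networks. In suitable units, a clustering pays its average group size, plus $\sigma$ times the total length of the groups' vector sums. A module has about $k^{s-1}$ choices of $s-1$ partners, and the best choice leaves a sum of length about $k^{-(s-1)/(p-1)}$. The optimum uses the smallest $s$ for which this length is much less than $1/\lambda$. The main work is to show that all modules can be given partners at the same time (Theorem 4).

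### Parsing a fixed tree gives much coarser clusters

A parse of a tree cannot choose partners freely. Suppose the modules are the leaves of a complete binary tree fixed in advance, so that the correct clustering is available. When $\lambda\to\infty$, the best parse puts most modules in groups of order $\lambda^{2/3}$ (Theorem 2). In Model I these clusters have order $m^{2/3}$ edges, whatever the size of the true modules below that scale.

### Two changes to the score restore recovery

Taking the minimum over networks *after* summing over clusters recovers almost all modules in both models. This gives up the veto on individual clusters.

Alternatively, score a cluster by the harmonic mean of its modularities when they are all positive, and by their minimum otherwise. This score has the sign of the minimum and is within a factor $p$ of it. It is also still additive over clusters, so trees can be parsed as before. It recovers almost all modules throughout Model I, and in Model II when $\sigma\ll k^{-1/2}$ (Theorem 3).

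## Discussion

The minimum penalizes disagreement between networks to first order, so sampling noise can outweigh the small penalty that modularity places on large clusters. The harmonic mean penalizes disagreement only to second order. This is why two scores within a constant factor of each other have polynomially different resolution.

The results are asymptotic and concern modules of equal size. We do not determine the distribution of group sizes at the transitions in Table 1. Theorem 2 treats a fixed tree, whereas JointCluster builds its tree from the data. We draw no conclusion about the experiments in [8], where the simulations had four modules and a limit of 100 genes was used for yeast clusters. The results do suggest that such a size limit matters when there are many modules.

## Methods

### Modularity and min-modularity review [1,8]

Let $G_1,\dots,G_p$ be graphs on a common set of genes, with $m_1,\dots,m_p$ edges. For a set $C$ of genes, let $e_i(C)$ be the number of edges of $G_i$ inside $C$, and $\mathrm{vol}_i(C)$ the sum of its degrees. We use the standard formula
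$$q_i(C)=\frac{e_i(C)}{m_i}-\Big(\frac{\mathrm{vol}_i(C)}{2m_i}\Big)^2,$$
and write $q(C)=(q_1(C),\dots,q_p(C))$. For a clustering $P$, that is, a partition of the genes, put
$$Q_i(P)=\sum_{C\in P}q_i(C),\qquad Q_{\min}(P)=\sum_{C\in P}\min_i q_i(C),\qquad Q_H(P)=\sum_{C\in P}H(q(C)).$$
Here $H(y)$ is the harmonic mean of the coordinates of $y$ if all are positive, and their minimum otherwise.

### Planted networks

Fix $p\ge2$ and a false positive rate $f\in[0,1)$. All limits are as $k\to\infty$. We write $a\ll b$ for $a/b\to0$, and "whp" for "with probability tending to one".

There are $n=kN$ genes, in modules $V_1,\dots,V_k$ of size $N$. Given a mean degree $\Delta$, put
$$\rho=\frac{(1-f)\Delta}{N-1},\qquad \rho'=\frac{f\Delta}{n-N},\qquad h=\frac{N\Delta}{2},\qquad m=kh .$$
We assume throughout that
$$\rho\le\tfrac12,\qquad \Delta\gg\log n,\qquad h\gg k\log k .$$
The last condition is equivalent to $h\gg\sqrt{m\log k}$.

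- **Model I.** In each network, pairs within a module are joined with probability $\rho$ and other pairs with probability $\rho'$, all independently. Put $\sigma=\sqrt{(1-\rho)/((1-f)h)}$.
- **Model II.** Assume $h\gg k^2$, and let $0<\sigma\le k^{-\beta}$ for a fixed $\beta>0$. Draw independent standard Gaussians $Z_{ij}$ and put $\tilde Z_{ij}=Z_{ij}-\frac1k\sum_l Z_{il}$. Then generate the networks as in Model I, but with edge probability $\rho(1+\sigma\tilde Z_{ij})$ inside $V_j$ in $G_i$. Probabilities are clipped to $[0,1]$, which whp changes none of them.

In Model I we also have $\sigma\le k^{-\beta}$ for large $k$, with $\beta=1/2$. In both models let $\lambda=\sigma k$.

A *grouping* $\Pi$ is a partition of $\{1,\dots,k\}$, identified with the corresponding clustering into unions of modules. Given any clustering $P$, let $x_{jC}=|V_j\cap C|/N$. Assign each module to a cluster that holds its largest share. This defines a grouping $\Pi(P)$, and the number of genes outside their module's assigned cluster is $N\,D(P)$, where
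$$D(P)=\sum_j\big(1-\max_C x_{jC}\big).$$
We call $P$ **$s$-fold** if $D(P)=o(1)$ and all but $o(k)$ modules lie in groups of $\Pi(P)$ of size exactly $s$. Thus a 1-fold clustering recovers almost all modules, up to $o(N)$ genes in total.

### The best clustering

**Theorem 1.** *In either model, whp every clustering $P$ that maximizes $Q_{\min}$ satisfies the following.*

*(a) If $\lambda\to0$, then $P$ is 1-fold.*

*(b) If $\lambda\to\infty$, then $D(P)=O(1)$ and only $o(k)$ groups of $\Pi(P)$ are singletons.*

*(c) If $k^{(s-2)/(p-1)}\ll\lambda\ll k^{(s-1)/(p-1)}$ for a fixed $s\in\{2,\dots,p\}$, then $P$ is $s$-fold.*

A *parse* of a rooted tree is a partition of its leaves into leaf sets of nodes.

**Theorem 2.** *In either model, let $\lambda\to\infty$ and let $k$ be a power of two. Fix in advance a complete binary tree whose leaves are the modules. For every $\varepsilon>0$ there is a constant $K$ such that, with probability at least $1-\varepsilon-o(1)$, every parse maximizing $Q_{\min}$ puts at least $(1-\varepsilon)k$ modules in groups of size between $\lambda^{2/3}/K$ and $K\lambda^{2/3}$.*

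**Theorem 3.** *In either model, whp every maximizer of a single $Q_i$, and every maximizer of $\min_iQ_i$, is 1-fold. The same holds for $Q_H$ if $\sigma^2k\to0$, which is always the case in Model I.*

### Grouping random vectors

For a grouping $\Pi$ and vectors $X_1,\dots,X_k$, write $X(B)=\sum_{j\in B}X_j$ and
$$T(\Pi)=\frac1k\sum_{B\in\Pi}|B|^2,\qquad E(\Pi)=\sum_{B\in\Pi}\|X(B)\| .$$
Norms are Euclidean. Note that $T(\Pi)\ge1$ is the mean size of the group containing a random index.

**Theorem 4.** *Fix $d\ge1$ and $s\ge2$. Let $X_1,\dots,X_k$ be obtained from independent standard Gaussian vectors in $\mathbb R^d$ by subtracting their average, and let $0<\delta\to0$.*

*(a) If $k^{s-1}\delta^d\to\infty$, then for each fixed $\varepsilon\in(0,1)$, whp some grouping has $T(\Pi)\le s+\varepsilon$ and $E(\Pi)\le4k\delta+k^\varepsilon$.*

*(b) If $k^{s-2}\delta^d\to0$, then whp every grouping with $E(\Pi)\le k\delta$ has only $o(k)$ indices in groups of size less than $s$.*

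## Supporting Information

### Text S1. Proofs

Besides the concentration inequalities of Bernstein, Hoeffding and McDiarmid, we use three published results.

- **Kahn's theorem [12].** For every $r$ and $\eta>0$ there is $\xi>0$ with the following property. Suppose the edges of an $r$-uniform hypergraph carry weights $t(B)\ge0$, with total weight at most $1$ at each vertex and at most $\xi$ at each pair of vertices. Then there are at least $(1-\eta)\sum_Bt(B)$ disjoint edges.
- **Steinitz lemma [13].** Vectors in $\mathbb R^d$ of norm at most $1$ that sum to zero can be ordered so that every partial sum has norm at most $d$.
- **Mean central limit theorem, binomial case [16].** A binomial variable can be coupled to a Gaussian with the same mean and variance so that their expected absolute difference is at most $1$.

We write "wvhp" for "with probability $1-k^{-\omega(1)}$".

#### S1.1. Matching and differencing

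Let $W_1,W_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$.

**Lemma 1.** *Fix $r\ge2$ and $K,\eta>0$, and let $\ell\to\infty$ with $\ell^{r-1}\delta^d\to\infty$. Let $g$ be a symmetric measurable function on $(\mathbb R^d)^r$ such that, for some $z$,*
$$0\le g\le K\delta^{-d}\,\mathbf 1\big[\|x_1+\dots+x_r-z\|\le\delta\big],\qquad \mathbb E\,g(x,W_2,\dots,W_r)\le1\ \text{ for all }x .$$
*With probability $1-e^{-\Omega(\ell)}$, uniformly in $g$ and $z$, there are at least $(\mathbb Eg-\eta)\ell/r$ disjoint $r$-subsets of $\{1,\dots,\ell\}$ on whose vectors $g$ is positive.*

*Proof.* Let $g_B$ be the value of $g$ on the vectors indexed by $B$, and put $t(B)=g_B/\binom{\ell-1}{r-1}$. The expected total weight is $(\ell/r)\mathbb Eg$. Let $t_j$ and $t_{jl}$ be the total weights at an index and at a pair of indices.

The Gaussian density is at most $1$, so integrating $g$ over any one argument leaves a function that is $O(1)$. Hence $\mathbb E\,g_Bg_{B'}=O(1)$ for $B\ne B'$, while $\mathbb E\,g_B^2\le K\delta^{-d}$. Let $S_j$ be the sum of $t(B)t(B')$ over ordered pairs of sets that share $j$ and at least one more index. Counting these pairs gives
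$$\mathbb ES_j=O\big(\ell^{-1}+\delta^{-d}\ell^{1-r}\big)=o(1).$$
Sets that share only $j$ have independent weights given $W_j$. Therefore
$$\mathbb E[t_j\mid W_j]\le1,\qquad \mathbb E\,\mathrm{Var}(t_j\mid W_j)\le\mathbb ES_j,\qquad \sum_{l\neq j}t_{jl}^2\le rS_j .$$

Fix a small $\xi>0$, and call $j$ bad if $t_j>1+\xi$ or some $t_{jl}>\xi$. Each index is bad with probability $o(1)$, and $\mathbb Et_j^2=O(1)$. By Cauchy–Schwarz, the sets containing a bad index have expected total weight $o(\ell)$.

Delete those sets and divide the other weights by $1+\xi$. If $\xi$ is small enough, Kahn's theorem shows that the maximum number of disjoint sets with $g_B>0$ has expectation at least $(\mathbb Eg-\eta/2)\ell/r$. Changing one vector changes this number by at most one, so McDiarmid's inequality completes the proof. ∎

**Lemma 2.** *Consider $\ell=\Theta(k)$ of the vectors $W_j$. Each statement below holds with probability $1-e^{-\Omega(k)}$.*

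*(a) If $\delta\to0$, $k^{s-1}\delta^d\to\infty$ and $\xi>0$ is fixed, then all but at most $\xi\ell$ indices are covered by disjoint $s$-sets $B$ with $\|W(B)\|\le\delta$.*

*(b) Let $L=2d+2$. For any given $z$ with $\|z\|\le d$, there are at least $c_0\ell$ disjoint $L$-sets $B$ with $\|W(B)-z\|\le k^{-2}$. Here $c_0>0$ depends only on $d$, and the probability bound is uniform in $z$.*

*Proof.* (a) Take a large constant $a$ and put $\tau=\delta/a$. Let $\nu$ be the centred Gaussian law on $(\mathbb R^d)^s$ whose $d$ coordinate slices are independent, each with the following $s\times s$ covariance matrix. It has eigenvalue $\tau^2$ on the all-ones vector and eigenvalue $(s-\tau^2)/(s-1)\ge1$ on the orthogonal complement.

Under $\nu$ each of the $s$ vectors is standard Gaussian, and their sum has covariance $s\tau^2I$. Let $g$ be the density of $\nu$ relative to the standard law, multiplied by the indicator that all $\|x_j\|\le a$ and $\|\sum_jx_j\|\le\delta$. Then $g\le a^de^{sa^2/2}\delta^{-d}$. The second condition of Lemma 1 holds because $\nu$ has standard marginals. Finally, $\mathbb Eg\to1$ as $a\to\infty$, uniformly in $\delta$. Apply Lemma 1.

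(b) Let $g$ be the indicator that the sum lies in the ball of radius $k^{-2}$ about $z$, divided by the volume of that ball. Both conditions of Lemma 1 hold, and $\ell^{L-1}k^{-2d}\to\infty$. Also $\mathbb Eg$ is at least the minimum of the $N(0,LI)$ density on the ball of radius $d+1$. ∎

The next lemma is a form of Karmarkar–Karp differencing [11,14].

**Lemma 3.** *For every $c>0$ there is a constant $b=b(c,d)$ with the following property. Take at most $k$ fixed vectors $v_j\in\mathbb R^d$ of norm at most $k$, and independent uniform signs $\chi_j$. Then wvhp all but at most $k^{1/2+c}$ indices can be partitioned into sets $B$ of size at most $b$ with $\|\sum_{j\in B}\chi_jv_j\|\le k^{-2}$.*

*Proof.* Suppose the norms are at most $a$. Divide $[-a,a]^d$ into $\lceil k^{c/(2d)}\rceil^d$ equal cells. Among the indices whose $v_j$ lie in a given cell, choose a uniformly random maximum matching between positive and negative signs. By Hoeffding's inequality, wvhp only $O(k^{1/2+c/2}\log k)$ indices are unmatched in total.

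Exchanging the two signs in a matched pair preserves the joint probability of the signs and the matching. Given the matching, the pair sums are therefore the fixed vectors $v_j-v_l$ multiplied by independent uniform signs. Their norms are at most $2\sqrt d\,a\,k^{-c/(2d)}$.

Repeat the procedure on the pair sums, for $\lceil6d/c\rceil+1$ rounds in all. The norms fall below $k^{-2}$, the sets have bounded size, and $O(k^{1/2+c/2}\log k)$ indices are lost. ∎

#### S1.2. Proof of Theorem 4

**Part (b).** Let $w\to\infty$ slowly. At most $k/w$ groups have $\|X(B)\|>w\delta$. For a fixed set $B$ of size $r<s$, the vector $X(B)$ is Gaussian with covariance $r(1-r/k)I$. The expected number of such sets with $\|X(B)\|\le w\delta$ is therefore $O(k^r(w\delta)^d)=o(k)$. Markov's inequality gives the claim.

**Part (a).** Put $c=\varepsilon/4$. We first prove a statement about the independent vectors $W_1,\dots,W_{k-1}$:

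> $(*)$ Wvhp, all but $O(k^{1/2+c}\log k)$ indices can be partitioned into groups with $\sum|B|^2\le(s+\varepsilon/2)k$ and $\sum\|W(B)\|\le2k\delta+1$.

Take $L,c_0,b$ from Lemmas 2 and 3. Choose a small constant $\eta$, and then a constant $\xi$ that is small in terms of $\eta$. Set aside a reserve $R$ of $\lceil\eta k\rceil$ indices, and let $U$ be the rest. Wvhp
$$\max_j\|W_j\|\le\log k,\qquad \|W(U)\|\le k^{1/2+c},\qquad \sum_{j\in U}(\|W_j\|+3)^4=O(k).$$
The last bound follows from Hoeffding's inequality after truncation at $\log k$.

*Step 1: group most of $U$.* By Lemma 2(a), cover all of $U$ except a set $J$ by disjoint $s$-sets whose sums have norm at most $\delta$. Discarding some of these sets if necessary, assume $\xi k\le|J|\le2\xi k$. Let $S=W(U\setminus J)$, so that $\|S\|\le k\delta$.

Choose $J_0\subseteq J$ of size $\lceil k^{1/2+c}\rceil$, and for $j\in J$ put
$$y_j=W_j+\frac{S}{|J|}-\mathbf 1[j\in J_0]\,\frac{W(U)}{|J_0|}.$$
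These vectors sum to zero, and $\|y_j\|\le\|W_j\|+2$ for large $k$. Split $y_j$ into $n_j=\lceil\|W_j\|+2\rceil$ equal pieces. By Cauchy–Schwarz,
$$\sum_{j\in J}n_j^2=O(\sqrt\xi\,k),$$
with a constant depending only on $d$. The total number $t$ of pieces is thus at least $\xi k$ and at most $O(\sqrt\xi\,k)$. By the Steinitz lemma, order the pieces so that their partial sums $0=z_0,z_1,\dots,z_t=0$ have norm at most $d$.

*Step 2: cancel the pieces using the reserve.* Condition on the vectors in $U$. For $j\in R$ write $W_j=\chi_jv_j$, where $v_j$ has positive first coordinate. The signs $\chi_j$ are uniform, and independent of each other and of the $v_j$.

By Lemma 2(b) and a union bound, wvhp the $v_j$ have the following property. For each $l$ there is a family $\mathcal F_l$ of at least $c_0|R|$ disjoint $L$-subsets of $R$, each admitting a signing whose signed sum is within $k^{-2}$ of $z_l$. Condition on the $v_j$. Choose the families, and a designated signing for each member, without looking at the $\chi_j$.

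For $l=1,\dots,t-1$, repeat the following trial until it succeeds. Take two members $A,A'$ of $\mathcal F_l$ that meet no set from an earlier trial. Reveal the signs on $A\cup A'$ *only up to a common flip*. The trial succeeds if, up to that flip, they agree with the designated signing on $A$ and with the opposite of the designated signing on $A'$. After a success, one of the two sets has sum within $k^{-2}$ of $z_l$ and the other has sum within $k^{-2}$ of $-z_l$. Call them $A_l^+$ and $A_l^-$.

Given the past, each trial succeeds with probability $2^{1-2L}$. So wvhp $4^Lt$ trials suffice. That many trials touch at most $2L4^Lt<c_0|R|/2$ indices when $\xi$ is small. Each touched index excludes at most one member of a given family, so the process never runs out of sets.

Put $A_0^+=A_t^-=\emptyset$, and attach $A_{l-1}^+\cup A_l^-$ to the $l$-th piece. That piece equals $z_l-z_{l-1}$, so the attached set cancels it up to an error of $2k^{-2}$.

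For $j\in J$, form a group from $j$ and the sets attached to its pieces. This group has at most $1+2Ln_j$ indices, and its sum is within $2n_jk^{-2}$ of $W_j-y_j$. For $j\notin J_0$ we have $W_j-y_j=-S/|J|$, and we keep the group. The groups with $j\in J_0$ contain $O(k^{1/2+c}\log k)$ indices, which we leave ungrouped.

*Step 3: group the rest of the reserve.* What remains of $R$ consists of untouched indices and the $2L$-sets from failed trials. Treat each as one item. Given everything revealed, the sums of these items are fixed vectors multiplied by independent uniform signs. Lemma 3 combines all but $k^{1/2+c}$ items into groups of at most $2Lb$ indices, each with sum of norm at most $k^{-2}$.

Over the three steps,
$$\sum|B|^2\le sk+O(L^2\sqrt\xi\,k)+2Lb|R|,\qquad \sum\|W(B)\|\le k\delta+\|S\|+O(1/k).$$
This proves $(*)$ when $\eta$ and $\xi$ are small enough.

*Step 4: pass to the centred vectors.* In each coordinate, $(X_1,\dots,X_{k-1})$ has a covariance matrix with one eigenvalue $1/k$ and all others equal to $1$. Its density is therefore at most $k^{d/2}$ times that of $(W_1,\dots,W_{k-1})$. Hence $(*)$ holds for the $X_j$ as well.

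Let $J^*$ consist of the ungrouped indices together with the index $k$. Since $\sum_jX_j=0$, we have $\|X(J^*)\|\le2k\delta+1$. The vectors $X_j-X(J^*)/|J^*|$ for $j\in J^*$ sum to zero, and whp have norm $O(\log k)$. Order them by the Steinitz lemma and cut the order into runs of length $\lceil k^{1/2-2c}\rceil$, the last possibly shorter. Use these runs as the remaining groups.

They add $O(k^{1-c}\log k)=o(k)$ to $\sum|B|^2$. They add at most $\|X(J^*)\|+O(k^{3c}\log^2k)$ to $E$. Since $3c<\varepsilon$, part (a) follows. ∎

#### S1.3. Two estimates that hold for all clusterings

For a clustering $P$, put
$$T(P)=\frac1k\sum_{C\in P}\Big(\frac{|C|}{N}\Big)^2,\qquad D_2(P)=\sum_j\Big(1-\sum_Cx_{jC}^2\Big).$$
This extends the definition of $T$ for groupings, and $D\le D_2\le2D$. Passing from $P$ to $\Pi(P)$ moves $ND(P)$ genes, so the triangle inequality gives
$$\big|\sqrt{T(P)}-\sqrt{T(\Pi(P))}\big|\le2D(P)/\sqrt k.\tag{1}$$

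In Model II, we condition on the $Z_{ij}$ in this subsection. Whp $\max|\sigma\tilde Z_{ij}|=o(1)$. In both models $N\to\infty$, and whp all degrees are $(1+o(1))\Delta$, so that $m_i=(1+o(1))m$. Write $e_{ij}=e_i(V_j)$ and $A_i=\frac{k}{m_i}\sum_je_{ij}-f$.

**Lemma 4.** *Whp, uniformly over $i$ and $P$,*
$$kQ_i(P)=A_i-(1-f)\big(D_2(P)+T(P)\big)+o\big(1+D_2(P)+T(P)\big).$$

*Proof.* Put $u=1+D_2+T$. The clustering separates $N^2D_2/2$ pairs within modules. These carry $(1+o(1))(1-f)hD_2$ edges in expectation. It joins $N^2(kT-k+D_2)/2$ pairs from different modules. These carry $fh(T-1)+o(hu)$ edges in expectation.

For fixed $\eta\in(0,1)$, Bernstein's inequality shows that either count deviates from its mean by more than $\eta hu$ with probability $\exp(-\Omega(\eta^2hu))$. At most $k^kn^{2t}$ clusterings have $ND=t$, and for these $hu\ge h+t\Delta/2$. The union bound over all $t\ge0$ tends to zero, because $h\gg k\log k$ and $\Delta\gg\log n$.

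Finally, the degree estimate gives $k\sum_C(\mathrm{vol}_i(C)/2m_i)^2=(1+o(1))T$. Combining the three contributions proves the lemma. ∎

We next describe the internal edge counts by Gaussians. In Model I, use the mean central limit theorem to couple the $e_{ij}$ to independent standard Gaussians $Z_{ij}$ with
$$\mathbb E\,|e_{ij}-(1-f)h(1+\sigma Z_{ij})|\le1,$$
and define $\tilde Z_{ij}$ by centring as in Model II. In both models, whp
$$\sum_{i,j}\Big|\frac{k\,e_{ij}}{m_i}-(1-f)(1+\sigma\tilde Z_{ij})\Big|=o(1).\tag{2}$$
To see this, note that $m_i$ has mean $m$ and variance at most $m$. Replacing $k/m_i$ by $1/h$ thus changes the sum by $O(\sqrt{k/h})$ in expectation. In Model I, the coupling contributes $O(k/h)$ in expectation and the centring contributes $O(\sigma\sqrt k)$. In Model II, binomial fluctuations contribute $O(k/\sqrt h)$. All these bounds tend to zero.

Let $d=p-1$, and let $\pi$ be the orthogonal projection of $\mathbb R^p$ onto the vectors with coordinate sum zero, identified with $\mathbb R^d$. The vectors $X_j=\pi(\tilde Z_{1j},\dots,\tilde Z_{pj})$ have the law in Theorem 4. Define
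$$M(P)=\sum_{C\in P}\|\pi(kq(C))\| .$$

**Lemma 5.** *Whp, uniformly over $P$, and with $\Pi=\Pi(P)$,*
$$M(P)=(1-f)\,\sigma E(\Pi)+O(D(P))+o(T(\Pi)).$$

*Proof.* Moving one gene changes $kq_i$ by $O(k\Delta/m)=O(1/N)$ on each of two clusters. Hence $M(P)=M(\Pi)+O(D(P))$.

For $B\in\Pi$, let $V_B$ be the union of its modules, and let $I_i(B)$ count the edges of $G_i$ between different modules of $B$. Then
$$kq_i(V_B)=\sum_{j\in B}\frac{k\,e_{ij}}{m_i}+\frac{k}{m_i}I_i(B)-(1+o(1))\frac{|B|^2}{k}.\tag{3}$$
The mean of $I_i(B)$ does not depend on $i$, and these means sum over $B$ to at most $hT(\Pi)$. Apply Bernstein's inequality to $\sum_B\pm(I_i(B)-\mathbb EI_i(B))$, with a union bound over the at most $(2k)^k$ choices of grouping and signs. Whp, for all $\Pi$,
$$\sum_B|I_i(B)-\mathbb EI_i(B)|=o(hT(\Pi)).$$
So the last two terms of (3) do not depend on $i$, apart from errors whose absolute values sum to $o(T(\Pi))$. The projection $\pi$ removes terms that do not depend on $i$. Applying (2) to the first term completes the proof. ∎

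For $y\in\mathbb R^p$ with mean $\bar y$, put $\psi(y)=\bar y-\min_iy_i$. Clearly $\psi(y)\le\|\pi y\|$. Also $\pi y$ is the projection of the nonnegative vector $y-(\min_iy_i)\mathbf 1$, whose coordinates sum to $p\psi(y)$. Hence $\|\pi y\|\le p\psi(y)$.

Let $\bar A$ be the average of the $A_i$, and put $\Psi(P)=\sum_C\psi(kq(C))$. Averaging Lemma 4 over $i$ gives
$$\bar A-kQ_{\min}(P)=(1-f)(D_2+T)+\Psi+o(1+D_2+T),\qquad \frac Mp\le\Psi\le M.\tag{4}$$

#### S1.4. Proof of Theorem 1

We use the following observation.

> $(\dagger)$ If $D_2(P)+T(P)\le s+o(1)$, and only $o(k)$ modules lie in groups of $\Pi(P)$ smaller than $s$, then $P$ is $s$-fold.

Indeed, (1) gives $T(P)=T(\Pi(P))+o(1)$. If a fraction $\theta$ of the modules lie in groups larger than $s$, then $T(\Pi(P))\ge s+\theta-o(1)$. Hence $D_2(P)+\theta=o(1)$.

**(a)** The planted clustering has $D_2=0$ and $T=1$. Its value of $\sigma E$ has expectation $O(\lambda)=o(1)$. By Lemma 5 and (4), whp every maximizer has $D_2+T\le1+o(1)$. Apply $(\dagger)$ with $s=1$.

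**(c)** Choose $\delta$ with $k^{-(s-1)/d}\ll\delta\ll1/\lambda$. Apply Theorem 4(a) with arbitrarily small $\varepsilon<\beta$. Whp some grouping has $T\le s+o(1)$ and $\sigma E=o(1)$. By Lemma 5 and (4), every maximizer $P$ therefore satisfies
$$\bar A-kQ_{\min}(P)\le(1-f)s+o(1).$$
Applying (4) to $P$ gives $D_2(P)+T(P)\le s+o(1)$ and $M(P)=O(1)$.

By (1) and Lemma 5, $\sigma E(\Pi(P))\le K$ for a constant $K$. That is, $E(\Pi(P))\le k\delta'$ with $\delta'=K/\lambda$. Since $k^{s-2}\delta'^{\,d}\to0$, Theorem 4(b) shows that only $o(k)$ modules lie in groups smaller than $s$. Apply $(\dagger)$.

**(b)** We always have $\lambda\ll k$, so the construction in (c) works with $s=p$. As there, every maximizer has $D(P)=O(1)$ and $\sigma E(\Pi(P))\le K$. Now use Theorem 4(b) with $s=2$ and $\delta'=K/\lambda\to0$. ∎

#### S1.5. Proof of Theorem 2

By Lemma 5 and (4), whp $\bar A-kQ_{\min}(\Pi)$ is within constant factors of
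$$F(\Pi)=T(\Pi)+\sigma E(\Pi)$$
for every grouping $\Pi$. Put $a=\lambda^{2/3}$, so that $1\ll a\le k^{2/3}$. The level of the tree whose nodes have size in $[a,2a)$ is a parse, and for it
$$\mathbb EF\le2a+\lambda\sqrt{d/a}=O(a).$$
So there is a constant $K_1$ such that, with probability at least $1-\varepsilon/2-o(1)$, every best parse has $F\le K_1a$.

Charge each module in a group $B$ the amount $|B|+\lambda\|X(B)\|/|B|$. The average charge is $F$. Hence all but at most $\varepsilon k/2$ modules have charge at most $K_2a$, where $K_2=2K_1/\varepsilon$. Their groups satisfy
$$|B|\le K_2a,\qquad \|X(B)\|\le K_2|B|/\sqrt a .$$

For a fixed node of size $r\le a$, each coordinate of $X(B)$ has variance at least $r/2$. The second inequality therefore holds at that node with probability $O(K_2\sqrt{r/a})$. Sum this over the sizes $r=1,2,4,\dots$ up to $a/K$. A given module lies in some such node of size at most $a/K$ with probability $O(K_2/\sqrt K)$.

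For a large constant $K\ge K_2$, Markov's inequality shows that with probability at least $1-\varepsilon/2$, this happens to at most $\varepsilon k/2$ modules. ∎

#### S1.6. Proof of Theorem 3

Lemma 4 gives an expansion of each $kQ_i$. It gives the same expansion of $k\min_iQ_i$, with $\min_iA_i$ in place of $A_i$. Comparing a maximizer with the planted clustering yields $D_2+T\le1+o(1)$, and $(\dagger)$ applies with $s=1$.

Now let $\bar Q$ be the average of the $Q_i$. Then $Q_H\le\bar Q$ for every clustering. For a positive vector $y$,
$$\bar y-H(y)=\frac{H(y)}{p\,\bar y}\sum_i\frac{(y_i-\bar y)^2}{y_i}\le\frac{\|\pi y\|^2}{p\,\min_iy_i}.$$
By (2) and (3), whp
$$kq_i(V_j)=(1-f)(1+\sigma\tilde Z_{ij})-\frac1k+r_{ij},\qquad\text{where }\ \sum_{i,j}|r_{ij}|=o(1).$$
In particular all these values are $1-f+o(1)$. At the planted clustering, whp
$$k\bar Q-kQ_H=O\Big(\sigma^2\sum_j\|X_j\|^2\Big)+o(1)=O(\sigma^2k)+o(1)=o(1).$$
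So every maximizer of $Q_H$ has $k\bar Q$ at least the planted value minus $o(1)$. Lemma 4 gives $D_2+T\le1+o(1)$, and $(\dagger)$ applies again. In Model I, $\sigma^2k=O(k/h)\to0$. ∎
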